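# On Replacing Linear Partial Information by Examples

Claude

*Autonomous unpublished manuscript*

In learning with partial information, a teacher adds $n$ linear measurements of the target to $m$ random examples drawn from an unknown distribution. We ask whether $O(n)$ ordinary examples, fixed in advance, would serve as well as the measurements. For every bounded convex balanced class and all $m\ge n$, we show that this replacement increases the minimax $L_q$ loss by a factor of order at most $\ln n$ for $q=1$, $n^{1-1/q}$ for $1<q\le2$, and $\sqrt n$ for $q\ge2$. The order is exact for every $q>1$, and exact up to $\ln\ln n$ for $q=1$. No compactness or rate of approximation is assumed. For the absolute loss, fixed examples come within a factor $\ln m$ even of a teacher who knows the distribution, and this logarithm is necessary.

*Key Words:* PAC learning; partial information; information-based complexity; sampling recovery; scale-sensitive dimension; leave-one-out prediction.

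## 1. INTRODUCTION

In the PAC model of Valiant [18], the learner sees a target $g$ only through examples $(x_i,g(x_i))$, $1\le i\le m$, whose points are drawn independently from an unknown distribution. Ratsaby and Maiorov [11, 12] added a teacher who also reveals $n$ linear functionals of $g$, such as moments or projection coefficients. They weighed this partial information against random examples for Sobolev classes.

A measurement differs from a random example in two ways: it is a more general functional, and the teacher chooses it. Which of the two accounts for its value? To separate them, we compare with a teacher who may only reveal the values of $g$ at points fixed in advance. Two examples show what can happen.

EXAMPLE 1 (A nonconvex class). For $g:\mathbb N\to\{-1,1\}$, the single measurement $\sum_k3^{-k}g(k)$ identifies the target, while no finite number of examples suffices to learn the class. We therefore consider convex balanced classes, as is customary in information-based complexity [15].

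EXAMPLE 2 (The $\ell_1$ ball). Let $g$ be defined on $2n$ points and satisfy $\sum_x|g(x)|\le1$. Any $n$ values leave a point at which $g$ may be $\pm1$. By a theorem of Kashin [9], $n$ suitable measurements determine $g$ to within $O(n^{-1/2})$ in the Euclidean norm.

Without random examples, the question is one of sampling recovery. The worst case over distributions is then the uniform norm. In that norm Krieg, Pozharska, Ullrich, and Ullrich [10] proved that $2n$ values replace $n$ measurements at a cost of order $\sqrt n$, which is sharp. Ullrich [16] bounded the uniform error of $n$ values by $n+1$ times an entropy number. When the distribution is known and the loss is quadratic, Dolbeault, Krieg, and Ullrich [5] showed that values attain the polynomial rate of the Kolmogorov widths, provided this rate exceeds $1/2$. These results do not compare the two teachers in the presence of a random sample, and to our knowledge that comparison has not been made.

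We prove that, once $m\ge n$, the largest advantage of $n$ measurements over $O(n)$ fixed examples under the $L_q$ loss has order
$$n^{\min(1-1/q,\,1/2)},\qquad 1<q<\infty .$$
For $q=1$ it lies between $\ln n/\ln\ln n$ and $\ln n$. For $q<2$, random examples thus lower the barrier $\sqrt n$ of [10], and for the absolute loss they nearly remove it. The proof has two parts. We choose points on which the class has nearly maximal volume. We then show that a learner who is denied the measurements can still imitate one who receives them.

## 2. THE FRAMEWORK

A *target class* is a nonempty, convex, uniformly bounded set $F=-F$ of real functions on a set $\mathscr X$. An *information operator* of cardinality $n$ is a linear map $N:\operatorname{span}F\to\mathbb R^n$ that is bounded on $F$. Put $F_N=F\cap\ker N$. When $N$ is evaluation on a finite set $D$, we write $F_D$. For finite $S\subset\mathscr X$, the set of restrictions to $S$ is $F|_S\subset\mathbb R^S$. Throughout, $1\le q<\infty$, and $c,C$ are positive constants depending only on their subscripts.

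An algorithm $\mathcal A$ maps $Ng$ and $m$ examples drawn from $P$ to a function $\hat h$. Its loss is
$$\mathcal L_q(N,\mathcal A,P)=\sup_{g\in F}\bigl(\mathrm E\|\hat h-g\|_{L_q(P)}^q\bigr)^{1/q}.$$
Unlike [12], we allow all algorithms and assume no bound on a density. To avoid questions of measurability, $P$ ranges over finitely supported distributions. Our upper bounds hold for any other $P$ for which the expectations are defined.

**Definition 1** (Minimax losses). With $N$ ranging over operators of cardinality $n$, let
$$R^{\rm lin}_{n,m,q}=\inf_{N,\mathcal A}\sup_P\mathcal L_q,\qquad R^*_{n,m,q}=\sup_P\inf_{N,\mathcal A}\mathcal L_q .$$
Define $R^{\rm ex}_{n,m,q}$ like $R^{\rm lin}_{n,m,q}$, with $N$ restricted to evaluation at $n$ points.

Thus $R^*\le R^{\rm lin}\le R^{\rm ex}$. In $R^*$ both the teacher and the learner know $P$.

**Theorem 1** (Largest advantage of measurements). *Let $\kappa_1(n)=\ln(2n)$, and let $\kappa_q(n)=n^{\min(1-1/q,1/2)}$ for $q>1$.*

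(a) *For every target class and all $m\ge n\ge1$,*
$$R^{\rm ex}_{212n,m,q}\le C_q\,\kappa_q(n)\,R^{\rm lin}_{n,m,q}.$$
*For $q\le2$ the points can be chosen to depend only on $F$ and $n$.*

(b) *Fix an integer $a\ge1$. For all large $n$ there is a target class for which $R^{\rm ex}_{an,n,q}/R^{\rm lin}_{n,n,q}$ is at least $c_{a,q}\kappa_q(n)$ if $q>1$, and at least $c_a\ln n/\ln\ln n$ if $q=1$.*

For the absolute loss we can also estimate the losses themselves.

**Definition 2** (Shattering numbers). Let $\gamma_k(F)$ be the supremum of those $\gamma$ for which $F|_S\supset[-\gamma,\gamma]^S$ for some $k$-point set $S$. It is zero if $\#\mathscr X<k$.

For target classes, this nonincreasing sequence is the inverse of the scale-sensitive dimension of [1].

**Theorem 2** (The absolute loss). *Let $\Gamma_{n,m}=m^{-1}\max_{n\le k\le n+m}k\gamma_k(F)$. For all $n,m\ge1$,*
$$R^{\rm ex}_{8n,m,1}\le C\ln(2m)\,\Gamma_{n,m}.$$
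*If $m\ge n$, then $R^*_{n,m,1}\ge c\,\Gamma_{40n,m}$, and consequently*
$$R^{\rm ex}_{320n,m,1}\le C\ln(2m)\,R^*_{n,m,1}.$$
*There is a class with $R^*_{n,n,1}\le1/n$ and $R^{\rm ex}_{s,n,1}\ge c\ln(2n)/n$ for all $n,s\ge1$.*

*Remark.* The comparisons use the competing teacher only on targets whose measurements vanish. They therefore remain true when each measurement may depend on the outcomes of the earlier ones.

We work with leave-one-out prediction, following Haussler, Littlestone, and Warmuth [8].

**Definition 3** (Leave-one-out loss). A *rule* for a class $G$ on a finite set $S$ gives, for each $x\in S$, a possibly random prediction $\hat g(x)$ that depends on $g$ only through $g|_{S\setminus\{x\}}$. Let
$$\Lambda_M(G)=\sup_{\#S\le M}\ \inf_{\text{rules}}\ \sup_{g\in G}\ \mathrm E\sum_{x\in S}|\hat g(x)-g(x)|^q .$$

By Jensen's inequality, deterministic rules give the same value. We suppress the arbitrarily small slack needed when an infimum is not attained. If $\#S\le M$ and $G|_S$ contains a box $\prod_x[-w_x,w_x]$, then a random vertex shows that $\Lambda_M(G)\ge\sum_xw_x^q$. In particular,
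$$k\,\gamma_k(G)^q\le\Lambda_M(G),\qquad k\le M. \tag{1}$$

**Lemma 1.** *Let $M=m+1$ and let $N$ be an information operator.*

(a) *Some algorithm has $\sup_P\mathcal L_q^q\le2^q\Lambda_M(F_N)/M$.*

(b) *If all functions of $G\subset F_N$ vanish at a point $x_0$, then every algorithm has $\sup_P\mathcal L_q^q\ge\Lambda_M(G)/(3M)$.*

*Proof.* (a) For each $y\in N(F)$ fix $f_y\in F$ with $Nf_y=y$. Given $y=Ng$, the learner knows the sampled values of $g'=(g-f_y)/2\in F_N$. At a sampled point it returns the label. At any other point $x$ it returns $f_y(x)+2\hat g'(x)$, using the best rule on the set consisting of $x$ and the sample points. The sample and the test point are $M$ exchangeable points, which gives the bound.

(b) Given $S$, let $P$ put mass $1/M$ on each point of $S\setminus\{x_0\}$ and the remaining mass on $x_0$. Predict zero at $x_0$. To predict at another $x\in S$, run the algorithm with information zero on a sample conditioned to avoid $x$. This is a rule, and the conditioning event has probability $(1-1/M)^{M-1}>1/3$. ∎

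## 3. THE CHOICE OF EXAMPLES

We use two standard facts. First, by the Sauer–Shelah lemma, a family of at least $2^{0.82k}$ sign vectors of length at most $k$ takes all patterns on some $\lceil k/4\rceil$ coordinates. With $2^{0.55k}$ vectors, the same holds for $\lceil k/8\rceil$ coordinates.

Second, suppose that for every sign vector $\tau$ a convex set in $\mathbb R^T$ has a point $y$ with $\tau_xy_x\ge\gamma$ for all $x\in T$. Then it contains $[-\gamma,\gamma]^T$, as one sees by comparing the support functions of the cube and of the convex hull of these points.

**Lemma 2.** *Suppose that $F|_S\supset[-\gamma,\gamma]^S$, that $N$ has cardinality $n$, and that $\#S=k\ge13n$. Then $F_N|_T\supset[-\gamma/3,\gamma/3]^T$ for some $T\subset S$ with $\#T=\lceil k/4\rceil$.*

*Proof.* For $\sigma\in\{-1,1\}^S$ choose $f_\sigma\in F$ equal to $\gamma\sigma$ on $S$. Let $F'$ be the convex hull of the functions $\pm f_\sigma$. The set $N(F')$ is covered by $5^n$ translates of $\frac12N(F')$. One translate contains $Nf_\sigma$ for at least $2^k5^{-n}\ge2^{0.82k}$ vectors $\sigma$. These vectors take all patterns on a set $T$ of the stated size.

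Given a pattern $\tau$ on $T$, choose among them $\sigma,\sigma'$ extending $\tau,-\tau$. Then $N(f_\sigma-f_{\sigma'})=Nu$ for some $u\in F'$, and $|u|\le\gamma$ on $S$. The function $f=(f_\sigma-f_{\sigma'}-u)/3$ lies in $F_N$ and satisfies $\tau_xf(x)\ge\gamma/3$ on $T$. ∎

**Definition 4** (Maximal volumes). Let $V_k(F)=\sup_{\#T=k}\operatorname{vol}(F|_T)$, with value zero if $\#\mathscr X<k$.

Let $Q=[-\frac12,\frac12]^T$ with $\#T=k$. Adding one coordinate segment at a time gives, for bounded convex $K\subset\mathbb R^T$,
$$\operatorname{vol}(K+tQ)=\sum_{J\subset T}t^{k-\#J}\operatorname{vol}(K|_J), \tag{2}$$
where the empty projection has volume one.

The passage from large volume to a coordinate cube is classical; see Rudelson and Vershynin [14]. We need it for the ratio of two consecutive maximal volumes. The idea of studying such ratios comes from Ullrich's treatment of determinants [17].

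**Lemma 3.** *For $k\ge4$, $V_k(F)\le C\gamma_{\lceil k/8\rceil}(F)\,V_{k-1}(F)$.*

*Proof.* Assume $V_k>0$, put $v=V_k/V_{k-1}$, and choose $K=F|_T$ with $\operatorname{vol}K\ge V_k/2$. By (2), the function $\psi(t)=\operatorname{vol}(K+tQ)$ satisfies $\psi'(0)\le kV_{k-1}\le2k\psi(0)/v$. By the Brunn–Minkowski inequality $\psi^{1/k}$ is concave, so
$$\psi(t)\le(1+2t/v)^k\operatorname{vol}K .$$
The same inequality and symmetry show that $\operatorname{vol}(K\cap(z+tQ))$ is largest at $z=0$. Hence
$$t^k\operatorname{vol}K=\int\operatorname{vol}(K\cap(z+tQ))\,dz\le\psi(t)\operatorname{vol}(K\cap tQ).$$
For $t=v/40$, the set $K$ therefore fills a fraction at least $1.05^{-k}\ge2^{-0.08k}$ of $tQ$.

Call a coordinate small if its modulus is below $2^{-31}t$. The points with at least $k/10$ small coordinates fill a fraction at most $2^k2^{-3k}$ of $tQ$. Averaging over the moduli, we find a vector of moduli with fewer than $k/10$ small entries for which at least $2^{0.92k-1}$ choices of signs give points of $K$. Deleting the small coordinates leaves at least $2^{0.82k-1}\ge2^{0.55k}$ sign vectors. The two facts above give $\gamma_{\lceil k/8\rceil}\ge2^{-31}v/40$. ∎

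**Lemma 4** (The fixed examples). *For each $\nu\ge3$ there is a set $D$ of at most $\nu$ points such that, for all $j\ge1$,*
$$V_j(F_D)\le C^j\binom{\nu+j}{j}\prod_{k=\nu+1}^{\nu+j}\gamma_{\lceil k/8\rceil}(F).$$

*Proof.* If $V_\nu(F)=0$, then $\dim\operatorname{span}F<\nu$ and we can arrange $F_D=\{0\}$. Otherwise choose $\nu$ points with $\operatorname{vol}(F|_D)\ge V_\nu(F)/2$.

The Rogers–Shephard inequality [13] states that, for a convex body $K\subset\mathbb R^{\nu+j}$ and a $j$-dimensional subspace $H$,
$$\operatorname{vol}(\operatorname{proj}_{H^\perp}K)\operatorname{vol}(K\cap H)\le\binom{\nu+j}{j}\operatorname{vol}K .$$
For a $j$-point set $T$ disjoint from $D$, take $K=F|_{D\cup T}$ and $H=\mathbb R^T$. This gives
$$\operatorname{vol}(F_D|_T)\le2\binom{\nu+j}{j}\frac{V_{\nu+j}(F)}{V_\nu(F)} .$$
The left side is zero if $T$ meets $D$. Now apply Lemma 3 $j$ times. ∎

*Remark.* For $j=1$ the lemma bounds the uniform error of recovery from $\nu$ values by $C(\nu+1)\gamma_{\lceil(\nu+1)/8\rceil}$. Ullrich's bound [16] is $(\nu+1)\varepsilon_\nu$, where $\varepsilon_\nu$ is the least radius of a uniform cover by $2^\nu$ balls. Comparing volumes gives $\gamma_k\le2^{\nu/k}\varepsilon_\nu$, so for balanced classes our bound implies his up to the constant. It can be smaller by a factor of order $\nu$: the unit ball of $\ell_1$ has $\gamma_k=1/k$ and $\varepsilon_\nu\ge1/2$.

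Next we turn volumes into predictions. The proof combines the shifting bound of Brukhim *et al.* [4] with the device of ignoring labels that fall in a gap, used by Bartlett and Long [3] and by Alon *et al.* [2].

**Lemma 5.** *Let $G$ be a target class with $V_j(G)\le u_j^j$ for $j\le M$, where $u_j>0$ is nonincreasing and $ju_j$ is nondecreasing. On every set $S$ of at most $M$ points there is a rule whose errors $\epsilon(x)=|\hat g(x)-g(x)|$ satisfy*
$$\mathrm E\sum_{x\in S}\epsilon(x)^q\,1_{\{\epsilon(x)>36u_k\}}\le C_q\sum_{j\le k}u_j^q\qquad(g\in G,\ k\le M). \tag{3}$$
*In particular, $\Lambda_M(G)\le C_q\sum_{j\le M}u_j^q$.*

*Proof.* Fix $k\le M$ and put $\delta=9u_k$. By (2), the number of restrictions of $G$ to $k$ given points that are pairwise more than $\delta$ apart in the uniform norm is at most
$$1+\sum_{j=1}^k\binom kj\Bigl(\frac{u_j}{\delta}\Bigr)^j\le\sum_{j=0}^k\binom kj^2 9^{-j}\le(4/3)^{2k}<2^k. \tag{4}$$
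Here we used $(u_j/u_k)^j\le(k/j)^j\le\binom kj$.

*A discrete rule.* Let $A$ be a finite set of integer vectors, each of whose projections on $k$ coordinates has fewer than $2^k$ elements. We claim that some rule makes at most $k$ expected mistakes on each member of $A$.

Translate $A$ so that its entries are nonnegative, and let $W\subset A$. Push the points of $W$ down to $0,1,2,\dots$ along the lines of one coordinate direction. Repeat in all directions until nothing moves. This preserves cardinality and enlarges no coordinate projection. The final set $W^*$ is closed downwards, so each of its vectors has fewer than $k$ nonzero entries. Writing $W_{-x}$ for the projection that omits $x$, we get
$$\sum_x(\#W-\#W_{-x})\le\sum_x(\#W^*-\#W^*_{-x})=\sum_{w\in W^*}\#\{x:w_x\ne0\}\le k\,\#W .$$
For a probability $\mu$ on $A$, integrate this inequality over the level sets $W=\{\mu>t\}$. The left side becomes the expected number of mistakes of the rule that predicts the most probable label, and the right side becomes $k$. The minimax theorem proves the claim.

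*One scale.* For $s=0,1,2$ consider the system of windows $[(3i+s)\delta,(3i+s+2)\delta)$, $i\in\mathbb Z$. Every real number is covered by two of the three systems.

To predict at $x$ in system $s$, keep $x$ and those other points of $S$ whose labels are covered. Let $A$ consist of the vectors of window indices of the functions in $G$ whose values at all kept points are covered. By (4), the discrete rule applies to $A$. Output the midpoint of the predicted window, or zero if the labels fit no member of $A$.

The kept set is the same for all $x$ whose own label is covered. At most $k$ such points therefore receive a wrong window, in expectation. Hence the median of the three outputs is within $\delta$ of $g(x)$, except at an expected number of at most $3k$ points.

*All scales.* For $2\le2^t\le M$, let $I_t(x)$ be the closed interval of radius $9u_{2^t}$ about the median obtained for $k=2^t$. Let $I_0(x)=[-9u_1,9u_1]$, which always contains $g(x)$. Predict a point of the last nonempty intersection $I_0(x)\cap\dots\cap I_t(x)$.

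Then $\epsilon\le18u_1$ everywhere, and the expected number of points with $\epsilon>18u_{2^t}$ is at most $6\cdot2^t$. If $2^t\le k<2^{t+1}$, then $u_{2^t}\le2u_k$. So the left side of (3) is at most
$$\sum_{s<t}6\cdot2^{s+1}(18u_{2^s})^q\le C_q\sum_{j\le k}u_j^q .$$
For the last assertion take $k=M$ and add $M(36u_M)^q$. ∎

## 4. LEARNING WITHOUT THE MEASUREMENTS

The sum in Lemma 5 runs over all scales, and used alone it would cost a logarithm of $m$. The next lemma leaves only $O(\ln n)$ scales to be summed. It states that, for a truncated loss, the measurements can be withheld at an additive cost independent of the sample size.

**Lemma 6** (Removal of information). *Let $N$ have cardinality $n$, let $\#S\le M$, and let $\eta>0$. There is a rule for $F$ on $S$, making no use of $Ng$, such that for all $g\in F$,*
$$\mathrm E\sum_{x\in S}\min\{|\hat g(x)-g(x)|,\eta\}^q\le8\cdot4^q\Lambda_M(F_N)+Cn^3\eta^q .$$

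*Proof.* *Reserving blocks.* Assign the points of $S$ independently and uniformly to blocks $B_1,\dots,B_{8n}$. Let
$$Z_b=\{Nf:\ f\in F,\ f=0\text{ on }S\setminus B_b\}.$$
As in Auerbach's lemma, choose from $\bigcup_bZ_b$ a basis $z_1,\dots,z_r$ of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every element of every $Z_b$ has coordinates of modulus at most 2 in this basis.

For each $z_i$, *reserve* one block $B_b$ with $z_i\in Z_b$. At most $n$ blocks are reserved. Let $S'$ be the union of the others. Then $z_i=Nw_i$ for functions $w_i\in F$ that vanish on $S'$. None of these choices depends on $g$.

*Rounding the information.* Extend the basis to $\mathbb R^n$. Let $[y]$ be the result of rounding the first $r$ coordinates of $y$ down to multiples of $1/n$. For each $y\in N(2F)$ fix $f_y\in2F$ with $Nf_y=y$.

For any $g\in F$ and $y=[Ng]$ we have $y=N(g-w)$, where $w=\sum t_iw_i$ and $0\le t_i<1/n$. Thus $w\in F$ and $w=0$ on $S'$. It follows that
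$$g'=\tfrac14(g-w-f_y)\in F_N,\qquad g=f_y+4g'\ \text{ on }S'. \tag{5}$$
On $S'$, the rounded information is therefore as good as exact information.

Let $Y_b$ be the list of all $[Nf]$ with $f\in F$ and $f=g$ on $S\setminus B_b$. It is determined by the labels outside $B_b$, and it contains $[Ng]$. Any two of the vectors $Nf$ concerned differ by an element of $2Z_b$. Hence $\#Y_b\le(4n+2)^n$.

*Competing with the list.* Choose a uniformly random subset $U\subset S'$, and call the points of $S'\setminus U$ *active*. For active $x$ and $y\in N(2F)$, apply the best deterministic rule for $F_N$ on $U\cup\{x\}$ to the labels $(g-f_y)/4$ on $U$. Take its prediction to be zero if these labels are inconsistent. Let $h_y(x)$ be $f_y(x)$ plus four times this prediction.

The map $(U,x)\mapsto(U\cup\{x\},x)$ is a bijection from pairs with $x\notin U$ to pairs with $x\in U$, and all subsets are equally likely. So (5) gives, for $y=[Ng]$,
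$$\mathrm E_U\sum_{x\text{ active}}|h_y(x)-g(x)|^q\le4^q\Lambda_M(F_N).$$

Run through the active points of each block $B_b$ in a fixed order. Predict by exponential weights over the experts $h_y$, $y\in Y_b$, with the truncated loss. For losses in $[0,\eta^q]$, this randomized method has expected total loss at most twice that of the best expert plus $2\eta^q\ln\#Y_b$ (Freund and Schapire [6], with parameter $1/2$).

The prediction at $x$ uses the labels outside its block, those on $U$, and those at earlier points. It does not use $g(x)$. The expected truncated loss on all active points is at most
$$2\cdot4^q\Lambda_M(F_N)+16n^2\ln(4n+2)\,\eta^q. \tag{6}$$

*Predicting everywhere.* Call $x$ *exceptional* if its block is reserved with probability greater than $1/2$. There are fewer than $4n$ such points. Indeed, of $4n$ exceptional points, more than $2n$ would lie in reserved blocks on average. But this number is at most $n$ plus the number of pairs among them that share a block. Its expectation is thus at most $n+\binom{4n}2/(8n)<2n$.

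Predict zero at the exceptional points, at a cost of at most $4n\eta^q$. Every other $x$ is active with probability at least $1/4$, and this event does not depend on $g$. Predict at $x$ by running the experiment conditioned on this event. The total cost on these points is at most four times (6). ∎

*Proof of Theorem 1*(a). Suppose an operator of cardinality $n$ and an algorithm have loss at most $\rho>0$ for every $P$. Append evaluation at an arbitrary point $x_0$, obtaining an operator $N$ of cardinality $n'=n+1$. Put $M=m+1$ and $\lambda=(3M)^{1/q}\rho$. Lemma 1(b) and (1) give
$$\Lambda_M(F_N)\le\lambda^q,\qquad\gamma_k(F_N)\le\lambda\min(k,M)^{-1/q}\quad(k\ge1). \tag{7}$$

Let $\nu=104n'$, so that $\nu\le104M$. By Lemma 2 and (7),
$$\gamma_{\lceil k/8\rceil}(F)\le C\lambda k^{-1/q},\qquad\nu<k\le\nu+M .$$
Take $D$ from Lemma 4. Since $\prod_{k=\nu+1}^{\nu+j}k=j!\binom{\nu+j}j$, we obtain
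$$V_j(F_D)^{1/j}\le C\lambda\,\frac{(\nu+j)^{1-1/q}}{j},\qquad j\le M. \tag{8}$$

For $q>2$ we enlarge $D$. By (7), $|f(x)|\le\lambda$ on $F_N$. Apply the Hahn–Banach theorem to each point evaluation on $\ker N$, with the norm generated by $F$. This gives vectors $\varphi(x)\in\mathbb R^{n'}$ such that $v_f(x)=\langle\varphi(x),Nf\rangle$ satisfies $\|f-v_f\|_\infty\le\lambda$ for all $f\in F$.

The functions $v_f$ span a space of bounded functions of dimension at most $n'$. By [10, Theorem 2], any such space admits points $z_1,\dots,z_{2n'}$ with
$$\|v\|_\infty\le42\|v\|_*,\qquad\|v\|_*^2=\sum_iv(z_i)^2 .$$
Add these points to $D$. For $f\in F_D$ we now have $\|v_f\|_*\le\lambda\sqrt{2n'}$.

On any $j$ points, $f=v_f+(f-v_f)$ therefore lies in the image of a Euclidean unit ball under a fixed matrix with $j$ rows, each of length at most $C\lambda\sqrt{n'+j}$. The unit ball of $\mathbb R^j$ has volume at most $(C/\sqrt j)^j$. Hadamard's inequality yields
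$$V_j(F_D)^{1/j}\le C\lambda\sqrt{1+n'/j}. \tag{9}$$

In all cases $\#D\le106n'\le212n$. Let $u_j$ be the right side of (8) if $q\le2$, and the smaller of the right sides of (8) and (9) if $q>2$. This sequence satisfies the conditions of Lemma 5. With $k=\min(M,n'^3)$,
$$\sum_{j\le k}u_j^q\le C_q\lambda^q\kappa_q(n)^q. \tag{10}$$
Indeed, the terms with $j>n'$ are at most $C_q\lambda^q/j$ and contribute at most $C_q\lambda^q\ln(2n)$. The other terms are at most $C_q\lambda^qn^{q-1}j^{-q}$ if $q\le2$, and at most $C_q\lambda^q(n/j)^{q/2}$ if $q>2$.

We claim that $\Lambda_M(F_D)\le C_q\lambda^q\kappa_q(n)^q$. If $k=M$, this is Lemma 5 together with (10).

Otherwise $k=n'^3$. On a given set $S$, let $h^*$ be the prediction of Lemma 5 for $F_D$. Let $h$ be the prediction of Lemma 6 for $F_D$ and $N$, with $\eta=72u_k$. Output the point nearest to $h(x)$ in the interval of radius $36u_k$ about $h^*(x)$.

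If this interval contains $g(x)$, the error is at most $\min\{|h(x)-g(x)|,\eta\}$. If it does not, the error is at most $2|h^*(x)-g(x)|$. By Lemma 6, (3), and (7),
$$\Lambda_M(F_D)\le C_q\Bigl(\lambda^q+ku_k^q+\sum_{j\le k}u_j^q\Bigr).$$
Since $ku_k^q\le\sum_{j\le k}u_j^q$, the claim follows from (10). Lemma 1(a) now gives an algorithm that uses the values on $D$ and has loss at most $C_q\kappa_q(n)\rho$. ∎

*Proof of Theorem 1*(b). We use the theorem of Kashin [9] and Garnaev and Gluskin [7]. For $1\le s\le d$ there is a linear map $\mathbb R^d\to\mathbb R^s$ on whose kernel
$$\|f\|_2\le C\sqrt{\ln(ed/s)/s}\;\|f\|_1. \tag{11}$$
Put $J=an+1$. Both classes below have an extra point $x_0$ at which all functions vanish. By Lemma 1, it suffices to compare $\Lambda_{n+1}(F_D)^{1/q}$ for all $D$ of size at most $an$ with $\Lambda_{n+1}(F_N)^{1/q}$ for one operator $N$.

For $q>1$ let $F$ be the unit ball of $\ell_1^J$. Every $D$ misses a coordinate, so $\Lambda_{n+1}(F_D)\ge1$. By (11), some $N$ has $\|f\|_2\le C_an^{-1/2}$ on $F_N$. Hölder's inequality for $q<2$, and $\|f\|_q\le\|f\|_2$ for $q\ge2$, give $\|f\|_q\le C_a/\kappa_q(n)$ on $F_N$. The rule that always predicts zero proves the assertion.

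For $q=1$ put $b=\lceil\ln^4n\rceil$ and $L=\lfloor\ln(n/2)/\ln b\rfloor$. Take disjoint sets $X_{j,t}$ of size $b^t$, for $1\le j\le J$ and $1\le t\le L$. Let $F$ consist of the functions for which there are weights $\alpha_j\ge0$ with
$$\sum_j\alpha_j\le1,\qquad|f|\le\alpha_jb^{-t}\ \text{ on }X_{j,t}.$$
Every $D$ misses $\bigcup_tX_{j,t}$ for some $j$. On this set of at most $n$ points, $F_D$ contains a box whose half-sides sum to $L$. Hence $\Lambda_{n+1}(F_D)\ge L$.

The restriction of $f\in F$ to a *level* $\bigcup_jX_{j,t}$ has $\ell_1$ norm at most one. Spend $\lfloor n/L\rfloor$ measurements on each level. By (11), every level of every $f\in F_N$ then has Euclidean norm at most $C_a\sqrt{L\ln n/n}$. To bound the sum of $|f|$ over any $n+1$ points, divide the sets $X_{j,t}$ into three groups.

- Those with $\alpha_jb^{-t}\le1/n$ contribute at most 2.
- Those with $1/n<\alpha_jb^{-t}\le b/n$ include at most one set for each $j$. They contribute at most $\sum_j\alpha_j\le1$.
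- The rest have $b^t<\alpha_jn/b$, so they contain at most $n/b$ points on each level. By the Cauchy–Schwarz inequality they contribute at most $C_aL\sqrt{L\ln n/b}\le C_a$.

Predicting zero gives $\Lambda_{n+1}(F_N)\le C_a$, while $L\ge c\ln n/\ln\ln n$. ∎

## 5. A TEACHER WHO KNOWS THE DISTRIBUTION

*Proof of Theorem 2.* We begin with the upper bound. Take $D$ from Lemma 4 with $\nu=8n$. For $\nu<k\le\nu+m+1$ we have $\gamma_{\lceil k/8\rceil}\le8m\Gamma_{n,m}/k$. Therefore
$$V_j(F_D)\le(Cm\Gamma_{n,m})^j/j!,\qquad j\le m+1 .$$
If $\Gamma_{n,m}=0$, then $F_D=\{0\}$. Otherwise apply Lemma 5 with $u_j=Cm\Gamma_{n,m}/j$, and then Lemma 1(a).

For the lower bound, $P$ must be chosen before $N$. Let $40n\le k\le40n+m$, so that $k\le41m$. Let $S$ be a $k$-point set with $F|_S\supset[-\gamma,\gamma]^S$, where $\gamma>0$. Let $P$ give mass $1/(100m)$ to every point of $S$, and the remaining mass to one of them. With probability at least $1/2$, the set $U$ of sampled points has $\#U\le1+k/50$.

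Now fix any $N$ and any algorithm, and let $K=F_N|_S$. Fix sample points with $\#U\le1+k/50$. For a target in $F_N$ with restriction $\xi\in K$, the output on $S$ is a function $h(\xi|_U)$. Put $\theta=10^{-4}$ and
$$A=\{\xi\in K:\ \|h(\xi|_U)-\xi\|_1\le\theta\gamma k\}.$$
We show that $A$ fills at most half of $K$, with volume taken in the span of $K$.

Since $13(n+\#U)\le k$, Lemma 2 applies to $N$ together with evaluation on $U$. Hence $\{\zeta\in K:\zeta|_U=0\}$ has a projection containing $[-\gamma/3,\gamma/3]^d$, where $d=\lceil k/4\rceil$. An $\ell_1$ ball of radius $2\theta\gamma k$ in $\mathbb R^d$ has volume at most $(16e\theta\gamma)^d$. There are therefore at least
$$(24e\theta)^{-d}\ge32^d\ge2^{k+1}$$
vectors $\zeta\in K$ that vanish on $U$ and have pairwise $\ell_1$ distances greater than $2\theta\gamma k$.

The translates $A+\zeta$ are disjoint. Indeed, suppose $\xi+\zeta=\xi'+\zeta'$ with $\xi,\xi'\in A$. Then $\xi$ and $\xi'$ agree on $U$ and give the same output, so $\|\zeta-\zeta'\|_1\le2\theta\gamma k$. The translates also lie in $2K$, whose volume is at most $2^k\operatorname{vol}K$. Thus $\operatorname{vol}A\le\frac12\operatorname{vol}K$.

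Average over a uniform $\xi\in K$ and over the sample. With probability at least $1/4$ the $\ell_1$ error on $S$ exceeds $\theta\gamma k$, so some target has expected loss at least $\theta\gamma k/(400m)$. (For a nonmeasurable algorithm, use a translation invariant, finitely additive extension of volume to all sets. Only finitely many sequences of sample points occur, so the averaging remains valid.) Taking suprema over $\gamma$ and $k$ gives $R^*_{n,m,1}\ge c\,\Gamma_{40n,m}$.

Finally, let $\mathscr X=\{x_0\}\cup\mathbb N^2$. Let $F$ consist of the functions with $f(x_0)=0$ and $|f(j,i)|\le\alpha_j/i$ for some weights with $\sum_j\alpha_j\le1$. Every finite $D$ misses a row $\{j\}\times\mathbb N$, so $\Lambda_{n+1}(F_D)\ge\sum_{i\le n+1}1/i$. Lemma 1(b) gives $R^{\rm ex}_{s,n,1}\ge c\ln(2n)/n$.

A teacher who knows the mass $p_j$ of each row reveals its first $\lfloor np_j\rfloor$ values, at most $n$ in all. Predicting zero elsewhere has loss at most
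$$\sum_j\frac{\alpha_jp_j}{\lfloor np_j\rfloor+1}\le\frac1n .\qquad∎$$

## 6. CONCLUSION

For convex balanced classes, and with at least as many random examples as measurements, the need for general linear information depends on the loss. Under the absolute loss, one list of examples, depending only on the class and the budget, comes within a logarithmic factor of every linear teacher. For $q>1$, general functionals can gain a factor of order $n^{\min(1-1/q,1/2)}$, and no more.

We have not determined the exact order for $q=1$ in Theorem 1, where a factor $\ln\ln n$ separates the bounds. The range $0<m<n$ and the computational cost of the rules are not treated here.
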